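\documentclass[aps,pre,onecolumn,showkeys,amsmath,amssymb]{revtex4}
\newcommand{\e}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Weighted Kolmogorov-Smirnov test:\\ The law beyond the Gaussian approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Replacing the empirical process by a Brownian bridge, Chicheportiche and Bouchaud obtained the law $\widetilde A(k)N^{-\theta_0(k)}$ for the variance-weighted Kolmogorov-Smirnov statistic of a sample of size $N$. We determine the law of the statistic itself. The exponent is unchanged, but the prefactor must be replaced by the square of a Poisson amplitude. The correction of relative order $N^{-1/2}$ cancels, and we compute the next one, of order $\ln N/N$, in closed form. For the untrimmed statistic the new law gives all $p$-values with relative error $1/N$, up to a power of $\ln N$. The uniform error of the Gaussian and Gumbel laws decays more slowly than any power of $\ln N$.
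\end{abstract}

\keywords{Goodness-of-fit tests, Higher criticism, Survival probability, Boundary layer}

\maketitle

\section{Introduction and motivation}

A goodness-of-fit (GoF) test is only as reliable as the null law from which its thresholds are read. For the Kolmogorov-Smirnov test this law is obtained by replacing the empirical process with a Brownian bridge. The replacement is more doubtful for the variance-weighted statistic $K_N$ of Anderson and Darling \cite{AD}, a two-sided form of higher criticism \cite{DJ}, because the weights emphasize a few extreme observations whose counts are Poissonian.

For a given sample size $N$, the law of $K_N$ can be computed by recursions \cite{Noe,MN}. For large $N$, Jaeschke \cite{Jaeschke} and Eicker \cite{Eicker} proved a Gumbel limit. Chicheportiche and Bouchaud \cite{CB} solved the bridge problem, which is that of a particle in an expanding cage \cite{Turban,KR}, and proposed
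\begin{equation}\label{eq:CB}
\PP[K_N\le k]\approx\widetilde A(k)\,N^{-\theta_0(k)} .
\end{equation}
The importance of Poisson effects has been stressed by Li and Siegmund \cite{LS}, who approximate small $p$-values of the one-sided statistic, and by Gontscharuk, Landwehr and Finner \cite{GLF}, who analyze the contribution of each order statistic. To our knowledge, neither the asymptotics of $\PP[K_N\le k]$ at fixed $k$ nor an asymptotic law with polynomially small uniform error has been established.

We obtain both. For fixed $k$ we prove that
\[
\PP[K_N\le k]=N^{-\theta_0(k)}\Big[B(k)^2\Big(1-\gamma(k)\frac{\ln N}{N}\Big)+O\Big(\frac1N\Big)\Big],
\]
where $B$ is defined through a Poisson process and $\gamma>0$ is explicit. The remainder grows at most polynomially in $k$, which lets us treat all thresholds at once. The precise statements are Eqs.~(\ref{eq:main}), (\ref{eq:unif0}) and (\ref{eq:unifa}).

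Two ingredients have close precedents. Power laws for a free random walk between square-root boundaries are due to Breiman \cite{Breiman} and to Greenwood and Perkins \cite{GP}, and our definition of $B$ parallels the space-time harmonic function of Denisov, Sakhanenko, Terveer and Wachtel \cite{DSTW} for one such boundary. Boundary-layer expansions for crossing problems go back to Korolyuk \cite{GKS,Korolyuk}. The additional difficulty here is that the process is pinned at both ends, and must be followed from one Poisson regime to the other with relative accuracy $1/N$.

\section{The empirical process and its Poisson edges}

Under a continuous null hypothesis we may take the sample uniform on $[0,1]$, with empirical distribution function $\widehat F_N$. For a trimming parameter $a\ge0$, let
\[
K_N=\sup\Big\{\frac{\sqrt N\,|\widehat F_N(u)-u|}{\sqrt{u(1-u)}}:\ \frac{a}{N+a}\le u\le\frac{N}{N+a},\ 0<u<1\Big\}.
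\]
The window of Ref.~\cite{CB} is $a=1$, and $a=0$ is the untrimmed statistic.

We fix $a$ and an arbitrary $k_0>0$, take $k\ge k_0$, and put $\kappa=2+k$. Positive constants $c,C,p$ depend only on $a$ and $k_0$, and may change from line to line. We write $X\lesssim Y$, or $X=O_*(Y)$, when $|X|\le C\kappa^pY$.

\subsection*{A birth process between two walls}

In the time $t=Nu/(1-u)$, the window starts at $t=a$ and the median is at $t=N$. The count $n_t=N\widehat F_N(u)$ is a birth process with rate $(N-n)/(N+t)$, and the standardized process is $Z_t=z_N(t,n_t)$, with
\[
z_N(t,n)=\frac{n}{\sqrt t}-\Big(1-\frac nN\Big)\sqrt t .
\]
We allow $N=\infty$, in which case $n_t$ is a unit Poisson process. Let $S_t$ be the survival event that $|Z_s|\le k$ for all positive $s\in[a,t]$. For $N=\infty$ we require strict inequality.

Set
\[
\alpha=t^{-1/2},\qquad\beta=\sqrt t/N,\qquad\epsilon=\alpha+\beta=[Nu(1-u)]^{-1/2},
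\]
so that $\alpha\beta=1/N$. In the time $\tau=\frac12\ln(t/N)$, the process $Z$ makes jumps of size $\epsilon$ at rate $2(1-\beta Z)/\epsilon^2$. Differentiating $z_N$ gives its drift between jumps, and the generator of $(\alpha,\beta,Z)$ is
\begin{equation}\label{eq:gen}
\mathcal Lf=\frac{2(1-\beta z)}{\epsilon^2}\big[f(z+\epsilon)-f(z)-\epsilon f'(z)\big]-zf'(z)+Df,\qquad D=\beta\partial_\beta-\alpha\partial_\alpha .
\end{equation}
The Poisson case is $\beta=0$, in the time $\frac12\ln t$. The lower wall $z=-k$ is reached continuously, while the upper wall is crossed by a jump.

For $a>0$ the variable $Z_a$ has atoms, whose positions depend on $N$. We therefore call $(k,N)$ \emph{regular} if there is no integer $n$ with
\begin{equation}\label{eq:reg}
\frac{a+k\sqrt a}{1+a/N}<n<a+k\sqrt a .
\end{equation}
For a regular pair, the upper wall admits the same states at time $a$ for $N$ and for $\infty$. Every pair is regular if $a=0$. For any $a$ and fixed $k$, the pair is regular once $N$ is large.

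\subsection*{Comparison with the Poisson limit}

A state $n<N$ satisfies $|z_N(t,n)|\le k$ exactly for $l_n^N\le t\le r_n^N$, where, with $q=1-n/N$,
\[
\sqrt{l_n^N}=\frac{2n}{k+\sqrt{k^2+4nq}},\qquad\sqrt{r_n^N}=\frac{k+\sqrt{k^2+4nq}}{2q}.
\]
Both times are nonincreasing in $N$, and $l_n^N\le l_n^\infty/q$, $r_n^N\le r_n^\infty/q^2$. Let $\mathcal W$ be the union of the intervals $[l_n^\infty,l_n^N]$ and $[r_n^\infty,r_n^N]$. Only those with $n\le t+k\sqrt t$ meet $[0,t]$, and the two with index $n$ cover a length at most $3nt/N$ of it. Hence, for $t+k\sqrt t<N$,
\begin{equation}\label{eq:W}
|\mathcal W\cap[0,t]|\le3t(t+k\sqrt t)^2/N .
\end{equation}

Construct the birth process by thinning the Poisson process. The two paths differ on $[0,t]$ with probability at most $\int_0^t\EE[n_s+s]\,ds/N\le t^2/N$. A common path survives when each of its sojourn intervals in $[a,t]$ lies in the corresponding $[l_n,r_n]$. If $(k,N)$ is regular and $t\notin\mathcal W$, the two survival events can thus differ only if a jump falls in $\mathcal W$. For such $t\ge a+1$,
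\begin{equation}\label{eq:couple}
\PP\big[(n_t,\one_{S_t})\text{ differs for $N$ and $\infty$}\big]\lesssim t^3/N .
\end{equation}

\subsection*{Spectrum of the Gaussian problem}

Let $w$ be the standard normal density and $(f,g)_w=\int_{-k}^kfgw$. The operator $L=\partial_z^2-z\partial_z$, with Dirichlet conditions at $\pm k$, has eigenvalues $-\theta_0>-\theta_1>\cdots$, and its eigenfunctions are alternately even and odd. Write $\theta=\theta_0(k)$, let $\varphi$ be the positive normalized ground state, and put $d=-\varphi'(k)>0$. Then $\theta$ is the exponent in Eq.~(\ref{eq:CB}), and $\widetilde A=(\varphi,1)_w^2$. Each $\theta_j$ decreases in $k$, and $\theta_0'(k)=-2w(k)d^2$ by Hadamard's formula. The trial function $\min(1,k-|z|)$ gives $\theta\le C\e^{-k^2/4}$. Integration by parts gives
\begin{equation}\label{eq:green}
(\varphi,(L+\theta)f)_w=w(k)\,d\,[f(k)+f(-k)] .
\end{equation}

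We need two more facts. The first, noted numerically for $j=0$ in Ref.~\cite{CB}, is
\begin{equation}\label{eq:gap}
\theta_{j+1}>\theta_j+1 .
\end{equation}
Indeed, the eigenfunction of index $j+1$ has $j+3$ zeros in $[-k,k]$. Its derivative has at least $j+2$ interior zeros and solves $(L+\theta_{j+1}-1)f=0$. It is therefore the Dirichlet eigenfunction of index $j$ on a strictly smaller interval, and domain monotonicity applies.

The second is that, if $(L+\mu)f=h$ on $[-k,k]$ with $|\mu|\le C$, then for each fixed $j$
\begin{equation}\label{eq:ode}
\|f\|_{C^{j+2}}\lesssim(f,f)_w^{1/2}+\|h\|_{C^j}+|f(k)|+|f(-k)| .
\end{equation}
To see this, take an even integer $m\ge|\mu|+2$. On $|z|\le\min(k,m)$ the bound is the usual estimate for an equation with bounded coefficients. On $m\le|z|\le k$ we have $(L+\mu)z^m\le-z^m$, so the maximum principle bounds $|f|/z^m$ by $\|h\|_\infty$ plus the values of $|f|$ at $\pm m$ and $\pm k$. The derivatives are then controlled by the equation and by $\|f'\|_\infty\le\delta\|f''\|_\infty+2\|f\|_\infty/\delta$, with $\delta=c/\kappa$. In particular, each derivative of $\varphi$ is $O_*(1)$.

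\section{The weighted empirical process: Survival between the walls}

We first deform $\varphi$ into an approximate eigenfunction of $\mathcal L$. We then use it to follow the survival probability from the Poisson edge to the median, and finally join the two halves.

\subsection*{A boundary layer at the upper wall}

Fix an integer $M\ge\theta_0(k_0)+8$. We construct a number $\gamma=O_*(1)$ and a function $\Phi(\alpha,\beta,z)$, continuous on $|z|\le k$ and zero for $z\le-k$ and $z>k$, with the following property. For $\alpha>0$, $\beta\ge0$, $\epsilon\le1$ and $|z|\le k$,
\begin{equation}\label{eq:res}
\begin{gathered}
(\mathcal L+\lambda)\Phi=R=R_1+R_2,\qquad\lambda=\theta+\gamma\alpha\beta,\\
R_1\lesssim\alpha^2\beta+\beta^2,\qquad R_2\lesssim\epsilon^M,\qquad|\partial_\beta R_2|+|\partial_zR_2|\lesssim\epsilon^{M-1}.
\end{gathered}
\end{equation}
Derivatives are taken where the distance to the wall in jump units, $x=(k-z)/\epsilon$, is not an integer.

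\paragraph*{The layer equation.}
Let $\mathcal G$ consist of the functions that vanish for $x<0$, are smooth on each $[j,j+1)$, and are $O(\e^{-bx})$ for every $b<1/2$, together with all derivatives. Put $\mathcal Ag(x)=g'(x)-g(x)+g(x-1)$ for $x>0$. If $g\in\mathcal G$ is continuous on $[0,\infty)$, integration by parts gives
\begin{equation}\label{eq:mom}
\int_0^\infty x\,\mathcal Ag=0,\qquad\int_0^\infty x^2\mathcal Ag=\int_0^\infty g .
\end{equation}
Conversely, if $h\in\mathcal G$ and $\int xh=0$, then $\mathcal Ag=h$ has such a solution. Indeed, let $H_1(x)=\int_x^\infty h$ and $H_2(x)=\int_x^\infty H_1$, so that $H_2(0)=0$. Solve the delay equation forward from $g(0)=-H_1(0)$. Integrating once and then twice yields
\[
g(x)-\int_0^1g(x-y)\,dy=-H_1(x),\qquad\int_0^1(1-y)g(x-y)\,dy=H_2(x).
\]
Thus $g(x)=\int_0^1(2y-1)g(x-y)\,dy+2H_2(x)-H_1(x)$. The kernel has $L^1$ norm $1/2$ and $\e^b<2$, so $g=O(\e^{-bx})$. The equation then bounds the derivatives.

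\paragraph*{The expansion.}
Take a smooth $\chi$ with $\chi=0$ for $z\le-k_0$ and $\chi=1$ for $z\ge0$. On $|z|\le k$ set
\[
\Phi=F(z)+\chi(z)G(x),\qquad F=\varphi+\sum\alpha^i\beta^jf_{ij}(z),\qquad G=\sum\alpha^i\beta^jg_{ij}(x).
\]
The sums run over $1\le i+j\le M+1$, with $f_{ij}(-k)=0$ and $g_{ij}\in\mathcal G$. Extend $\varphi$ and the $f_{ij}$ beyond $k$ by their Taylor polynomials of degree $M+6$. Substitution in Eq.~(\ref{eq:gen}) gives
\begin{equation}\label{eq:split}
R=(\mathcal L+\lambda)F+2\epsilon^{-2}\mathcal N+(\mathcal L+\lambda)[(\chi-1)G],
\end{equation}
where
\begin{align}
(\mathcal L+\lambda)F&=2(1-\beta z)\int_0^1(1-s)F''(z+s\epsilon)\,ds-zF'+(D+\lambda)F,\label{eq:outer}\\
\mathcal N&=(1-\beta k+\beta\epsilon x)\big[G(x-1)-G(x)-F(k+\epsilon-\epsilon x)\one_{x<1}\big]\nonumber\\
&\quad+\big[1+\tfrac k2(\alpha-\beta)\big]G'(x)+\tfrac12\epsilon^2(D+\lambda)G .\label{eq:inner}
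\end{align}
In the last term $D$ acts at fixed $x$.

We choose the coefficients by induction on $i+j$. The function $\mathcal N$ is a polynomial in $\alpha,\beta$. Its coefficient of $\alpha^i\beta^j$ is $\mathcal Ag_{ij}-f_{ij}(k)\one_{x<1}-h_{ij}$, where $h_{ij}\in\mathcal G$ involves lower degrees only. We cancel it by prescribing $f_{ij}(k)=-2\int xh_{ij}$ and solving the layer equation for $g_{ij}$.

The corresponding Taylor coefficient of Eq.~(\ref{eq:outer}) is $(L+\theta+j-i)f_{ij}$ plus terms built from lower degrees. With the boundary values just prescribed, we cancel it in three cases.
\begin{enumerate}
\item For $j=0$, the Dirichlet operator $L+\theta-i$ has an inverse of norm at most $1$ in $L^2(w)$.
\item For $(i,j)=(0,1)$, the solution is given in Eq.~(\ref{eq:f01}) below.
\item For $(i,j)=(1,1)$, the coefficient contains $\gamma\varphi$, and $\gamma$ is fixed by solvability. The inverse of $L+\theta$ on $\varphi^\perp$ has norm at most $1$ by Eq.~(\ref{eq:gap}).
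\end{enumerate}
All other $f_{ij}$ are taken affine. In cases 1 and 3 we subtract an affine function before inverting, and Eq.~(\ref{eq:ode}) then applies. Inductively, $\gamma$, the $f_{ij}$ and their derivatives are $O_*(1)$, and each $g_{ij}$ is a finite combination of $k$-independent elements of $\mathcal G$ with coefficients $O_*(1)$.

Let $R_1$ be the Taylor polynomial of degree $M-1$ in $(\alpha,\beta)$ of Eq.~(\ref{eq:outer}). Its remaining monomials are divisible by $\alpha^2\beta$ or $\beta^2$. The rest, $R_2$, has three parts. The first is the Taylor remainder of order $M$. The second is $2\epsilon^{-2}\mathcal N$, where $\mathcal N$ has only monomials of degree at least $M+2$, with coefficients in $\mathcal G$. The third is the last term of Eq.~(\ref{eq:split}), which is supported on $x>k_0/\epsilon$ and is exponentially small. Since $|\partial_\beta x|+|\partial_zx|=(1+x)/\epsilon$, each part satisfies Eq.~(\ref{eq:res}).

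\subsection*{Correction to the survival rate}

We now compute $\gamma$. Let $F_j,G_j$ be the parts of $F,G$ of degree $j$. After division by $1-\beta k+\beta\epsilon x$, the first two orders of Eq.~(\ref{eq:inner}) read
\begin{align*}
\mathcal AG_1&=[F_1(k)-d\epsilon(1-x)]\one_{x<1},\\
\mathcal AG_2+\tfrac12k\epsilon G_1'&=\big[F_2(k)+\epsilon(1-x)F_1'(k)-\tfrac12kd\epsilon^2(1-x)^2\big]\one_{x<1}.
\end{align*}
By Eq.~(\ref{eq:mom}), the first line gives $F_1(k)=d\epsilon/3$ and $\int G_1=d\epsilon/36$. The second then gives $F_2(k)=-\epsilon F_1'(k)/3+kd\epsilon^2/18$. Therefore
\begin{equation}\label{eq:bc}
f_{10}(k)=f_{01}(k)=\frac d3,\qquad f_{11}(k)=-\frac13(f_{10}+f_{01})'(k)+\frac{kd}9 .
\end{equation}
To this order the wall is displaced by one third of a jump, as in corrected diffusion approximations \cite{Siegmund}.

Equation~(\ref{eq:outer}) requires
\begin{gather*}
(L+\theta-1)f_{10}=-\tfrac13\varphi''',\qquad(L+\theta+1)f_{01}=z\varphi''-\tfrac13\varphi''',\qquad(L+\theta)f_{11}=-\gamma\varphi-V,\\
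V=\tfrac13(f_{10}+f_{01})'''-zf_{10}''-\tfrac13z\varphi'''+\tfrac16\varphi^{(4)} .
\end{gather*}
Let $e_\pm$ be the even solutions of $(L+\theta\pm1)e_\pm=0$ with $e_\pm(k)=1$. By Eq.~(\ref{eq:gap}), the numbers $\theta\pm1$ are at distance at least $1$ from $\theta_0,\theta_2,\ldots$ Hence $e_\pm$ exist, and Eq.~(\ref{eq:ode}) bounds them and their derivatives by $O_*(1)$. We shall use
\begin{equation}\label{eq:ladder}
(L+\theta)\varphi^{(j)}=j\varphi^{(j)},\qquad\text{that is,}\qquad z\varphi^{(j+1)}=\varphi^{(j+2)}+(\theta-j)\varphi^{(j)} .
\end{equation}
The odd function $z\varphi-\varphi'$ is annihilated by $L+\theta+1$ and has derivative $(1+\theta)\varphi$. Writing $\varphi^{(j)}(k)=-d\,c_j$, we find from Eq.~(\ref{eq:ladder})
\begin{gather*}
c_2=k,\qquad c_3=k^2-\theta+1,\qquad c_4=k(k^2-2\theta+3),\\
c_6=k\big[k^4+(10-4\theta)k^2+3\theta^2-15\theta+15\big].
\end{gather*}
The first two equations, with their boundary values, are then solved by
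\begin{align}
f_{10}&=-\frac{\varphi'''}6+\frac{k^2-\theta}6\varphi'+\frac d6e_-,\label{eq:f10}\\
f_{01}&=\frac{\varphi'''}6+\frac{\theta-1}2\varphi'+\frac{k^2+2\theta-1}6(z\varphi-\varphi')+\frac d6e_+ .\label{eq:f01}
\end{align}
The functions $e_\pm$ contribute only to the odd part of $V$. By Eq.~(\ref{eq:ladder}), the even part is
\[
\frac{\varphi^{(6)}}6+\frac{4\theta-k^2-9}9\varphi^{(4)}+\frac{(7-2\theta)k^2+5\theta^2-11\theta+11}{18}\varphi'' .
\]
For even $j\ge2$, Eq.~(\ref{eq:green}) gives $(\varphi,\varphi^{(j)})_w=-2w(k)d^2c_j/j$. Together with Eq.~(\ref{eq:bc}), this yields
\[
(\varphi,V)_w=-\frac{w(k)d^2}{18}\,k(5k^2+4\theta-1),\qquad
f_{11}(k)=\frac d{18}\big[k(k^2+2\theta-1)-e_+'(k)-e_-'(k)\big].
\]
The solvability condition is $\gamma=-w(k)\,d\,f_{11}(k)-(\varphi,V)_w$.

To eliminate $e_\pm$, take the odd solution of $(L+\theta)\psi=0$,
\[
\psi(z)=z\,{}_1F_1\big(\tfrac{1-\theta}2,\tfrac32,\tfrac{z^2}2\big),\qquad\text{and put}\quad\rho=\psi'(k)/\psi(k).
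\]
It is positive on $(0,k]$ since $\theta<\theta_1$. We have $e_-\propto\psi'$ and $e_+\propto z\psi-\psi'$, whence $e_-'(k)=k-\theta/\rho$ and $e_+'(k)=(1+\theta)/(k-\rho)$. We conclude that
\begin{equation}\label{eq:gamma}
\gamma(k)=\frac{|\theta_0'(k)|}{36}\Big[4k^3+(2\theta+1)k+\frac{1+\theta}{k-\rho}-\frac\theta\rho\Big].
\end{equation}

This number is positive, because $k/2<\rho<k$. For the upper bound, $z\psi-\psi'$ is negative at $0$ and changes sign exactly once in $(0,k)$, since $\theta_0<\theta+1<\theta_2$. For the lower bound, $y_+=\e^{-z^2/4}\varphi$ and $y_-=\e^{-z^2/4}\psi$ solve $y''+Qy=0$ with $Q=\theta+\frac12-\frac{z^2}4$. The quantity $y_+'y_-'+Qy_+y_-$ vanishes at $0$ and has derivative $Q'y_+y_-<0$ on $(0,k)$. Hence $y_+'(k)y_-'(k)<0$, so $y_-'(k)>0$, which means $\rho>k/2$.

\subsection*{Control of the higher modes}

Take $t_*=C\kappa^6\ge a+1$ with $C$ large, so that $\eta=\kappa^3\epsilon$ is small for $|\tau|\le\tau_*=\frac12\ln(N/t_*)$. The integral of $\eta$ over this range is bounded by a constant. For the rest of this section we assume that $(k,N)$ is regular and that $N\ge C\kappa^p$, with $C,p$ large enough. In particular $N^{1/4}\ge t_*+1$ and $\gamma\ln N\le N$.

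Let $\pi_\tau$ be the binomial law of the count at time $\tau$. The notations $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell^2(\pi_\tau)$ at the relevant time. Exterior products carry the inner product
\[
\langle f\wedge g,f_1\wedge g_1\rangle=\langle f,f_1\rangle\langle g,g_1\rangle-\langle f,g_1\rangle\langle g,f_1\rangle .
\]
Let $T_{\sigma,\tau}f(n)$ be the expectation of $f$ at time $\tau$, for the process started from $n$ at time $\sigma$ and killed when $|Z|>k$. We claim that, for $-\tau_*\le\sigma\le\tau\le\tau_*$,
\begin{equation}\label{eq:contr}
\|T_{\sigma,\tau}f\|\le C\e^{-\theta(\tau-\sigma)}\|f\|,\qquad
\|T_{\sigma,\tau}f\wedge T_{\sigma,\tau}g\|\le C\e^{-(2\theta+1)(\tau-\sigma)}\|f\wedge g\| .
\end{equation}

Write $f_\sigma=T_{\sigma,\tau}f$, and let $z_n$ be the position of state $n$ at time $\sigma$. The function $f_\sigma$ vanishes where $|z_n|>k$. As $\sigma$ decreases through a time at which the set of allowed states changes, $f_\sigma$ is multiplied by an indicator, which increases neither norm. Between such times, the forward equation for $\pi_\sigma$ and the backward equation for $f_\sigma$ give
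\[
\frac{d}{d\sigma}\|f_\sigma\|^2=2\mathcal E(f_\sigma),\qquad
\mathcal E(f)=\sum_n\pi_\sigma(n)(1-\beta z_n)\Big(\frac{f(n+1)-f(n)}\epsilon\Big)^2 .
\]
Let $\mu_0\le\mu_1$ be the two lowest eigenvalues of $\mathcal E$ on functions supported in $|z_n|\le k$. The logarithmic derivative of $\|f_\sigma\|$ is at least $\mu_0$. That of $\|f_\sigma\wedge g_\sigma\|$ is the trace of $\mathcal E$ on the span of $f_\sigma$ and $g_\sigma$, hence at least $\mu_0+\mu_1$. By Eq.~(\ref{eq:gap}), it suffices to show that $\mu_j\ge\theta_j-C\eta$ for $j=0,1$.

Stirling's formula gives $\pi_\sigma(n)=\epsilon w(z_n)[1+O(\eta)]$ for $|z_n|\le k+1$. The piecewise linear interpolant $\bar f$ of $f$ is supported in $|z|\le k+\epsilon$, and satisfies
\[
\int\bar f'^2w\le(1+C\eta)\mathcal E(f),\qquad\int\bar f^2w\ge(1-C\eta)\|f\|^2-C\epsilon^2\mathcal E(f).
\]
Contracting its support to $[-k,k]$ changes each integral by a factor $1+O(\eta)$. If $\mu_j\le\theta_j$, the min-max principle therefore gives $\theta_j\le(1+C\eta)\mu_j$. Since $\theta_j\le\theta_1(k_0)$, this proves Eq.~(\ref{eq:contr}).

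Taking $f=1$ and $\sigma=-\tau_*$, we obtain
\begin{equation}\label{eq:surv}
\PP[S_t]\lesssim t^{-\theta/2},\qquad t_*\le t\le N .
\end{equation}
The same holds for $N=\infty$, by Eq.~(\ref{eq:couple}) and monotonicity in $t$.

\subsection*{The Poisson amplitude}

Let $m_N(t)=t^{\lambda/2}\,\EE[\Phi(\alpha,\beta,Z_t)\one_{S_t}]$, where now $\lambda=\theta+\gamma/N$. Since $\Phi$ vanishes wherever the process is killed, Dynkin's formula gives, for $t_*\le t_0\le t\le N$,
\begin{equation}\label{eq:dynkin}
m_N(t)=m_N(t_0)+\int_{t_0}^ts^{\lambda/2}\,\EE[(R_1+R_2)\one_{S_s}]\,\frac{ds}{2s}.
\end{equation}
By Eqs.~(\ref{eq:res}) and (\ref{eq:surv}), the contribution of $R_1$ is
\[
\lesssim\int_1^N\Big(\frac1{N\sqrt s}+\frac s{N^2}\Big)\frac{ds}s\lesssim\frac1N,
\]
and it is zero for $N=\infty$. By the choice of $M$, the other integrand $I_N(s)=s^{\lambda/2}\EE[R_2\one_{S_s}]$ is $O_*(s^{-4})$.

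Hence $m_\infty(t)$ converges to a limit $B=O_*(1)$. Since $\Phi-\varphi\lesssim\epsilon$, Eq.~(\ref{eq:surv}) identifies it as
\begin{equation}\label{eq:B}
B(k)=\lim_{t\to\infty}t^{\theta/2}\,\EE\Big[\varphi\Big(\frac{\Pi_t-t}{\sqrt t}\Big);\ |\Pi_s-s|<k\sqrt s\ \text{ for all positive }s\in[a,t]\Big],
\end{equation}
where $\Pi$ is a unit Poisson process. The error at finite $t$ is $O_*(t^{-1/2})$ in this formula, and $O_*(t^{-4})$ if $m_\infty(t)$ is used instead.

We next prove that
\begin{equation}\label{eq:half}
m_N(N)=B+O_*(1/N).
\end{equation}
By Eq.~(\ref{eq:W}) we can choose $t_0\in[t_*,t_*+1]\setminus\mathcal W$. At this time $\Phi$ has Lipschitz constant $O_*(1)$ in $(\beta,z)$ on $|z|\le k$, so Eq.~(\ref{eq:couple}) gives $m_N(t_0)-m_\infty(t_0)\lesssim1/N$. In the integrals of $I_N$ and $I_\infty$, the times $s>N^{1/4}$ contribute $O_*(1/N)$. The earlier times in $\mathcal W$ contribute $\lesssim\sum_j2^{-5j}2^{3j}/N$, by Eq.~(\ref{eq:W}) on dyadic intervals.

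For the remaining times, consider an allowed state $n$, so that $n\lesssim s$. As the sample size increases through real values from $N$ to $\infty$, the point $(\beta,z)$ describes a segment of length $\lesssim s^{3/2}/N$. Since $s\notin\mathcal W$, no state meets a wall on the way. Thus $|z|\le k$ and $x$ is never an integer along the segment, and the gradient bound in Eq.~(\ref{eq:res}) applies. Combining it with Eq.~(\ref{eq:couple}) and with $s^{\gamma/2N}-1\lesssim\ln s/N$, we get
\[
I_N(s)-I_\infty(s)\lesssim s^{-4}(s^2+s^3+\ln s)/N .
\]
The integral against $ds/s$ is $O_*(1/N)$, which proves Eq.~(\ref{eq:half}).

The amplitude can vanish. A Poisson path can pass from $n$ to $n+1$ between the walls only if $l_{n+1}^\infty<r_n^\infty$, that is, if $k(k+\sqrt{k^2+4n})>1$. Suppose this holds for a state allowed at time $a$. It then holds for all later states, and every large $n$ is reached alive at time $t=n$ with positive probability. Restarted from there, Eq.~(\ref{eq:dynkin}) has limit $n^{\theta/2}[\varphi(0)+o(1)]+O(n^{-4})>0$, and so $B>0$. For $a=0$ the initial state is $0$, and for $a=1$, $k\le1$ it must be $1$. Consequently
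\begin{equation}\label{eq:pos}
B(k)>0\iff k>1/\sqrt2\quad(a=0),\qquad\qquad B(k)>0\iff k>1/\sqrt6\quad(a=1).
\end{equation}

\subsection*{Joining the two halves}

Let $v_\tau(n)$ be the probability of surviving from state $n$ at time $\tau$ to the end of the window, and regard $\Phi_\tau$ and $R_\tau$ as functions of $n$. At the median $\tau=0$ we drop the subscript and write $\tilde f(n)=f(N-n)$. Given the count at the median, the two halves of the sample are independent. The reflection $u\to1-u$ then gives
\[
\PP[K_N\le k]=\langle v,\tilde v\rangle,\qquad\langle v,\tilde\Phi\rangle=\langle\Phi,\tilde v\rangle=N^{-\lambda/2}m_N(N).
\]
The Cauchy-Schwarz inequality for $\langle v\wedge\Phi,\tilde v\wedge\tilde\Phi\rangle$ therefore reads
\begin{equation}\label{eq:glue}
\big|\,\PP[K_N\le k]\,\langle\Phi,\tilde\Phi\rangle-N^{-\lambda}m_N(N)^2\big|\le\|v\wedge\Phi\|^2 .
\end{equation}

To bound the right side, use $v=T_{0,s}v_s$ and Dynkin's formula in the form
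\[
\Phi=\e^{\lambda\tau_*}T_{0,\tau_*}\Phi_{\tau_*}-\int_0^{\tau_*}\e^{\lambda s}T_{0,s}R_s\,ds .
\]
For $0\le s\le\tau_*$, Eq.~(\ref{eq:contr}) gives $\|v_s\|\le C\e^{-\theta(\tau_*-s)}$, and Eq.~(\ref{eq:res}) gives $\|R_s\|\lesssim\epsilon^2\lesssim\e^{-2(\tau_*-s)}$. The second bound in Eq.~(\ref{eq:contr}) now yields
\begin{equation}\label{eq:wedge}
\|v\wedge\Phi\|\lesssim\e^{-(\theta+1)\tau_*}+\int_0^{\tau_*}\e^{-(\theta+1)s}\e^{-(\theta+2)(\tau_*-s)}ds\lesssim N^{-(\theta+1)/2}.
\end{equation}

It remains to evaluate $\langle\Phi,\tilde\Phi\rangle$. At the median $\alpha=\beta=N^{-1/2}$, and the reflection is $z\to-z$. Since $\varphi\lesssim\epsilon x$ and $G\lesssim\epsilon\,\e^{-x/3}$, the layers contribute $O_*(1/N)$ to the product. By Eqs.~(\ref{eq:f10}) and (\ref{eq:f01}), on $|z|\le k$,
\[
\Phi\tilde\Phi=\varphi^2+\frac{d}{3\sqrt N}\,\varphi\,(e_++e_-)+O_*(1/N).
\]
The symmetric binomial law satisfies $\pi_0(n)=\epsilon w(z_n)[1+O(\kappa^4/N)]$ in this range. The two explicit terms vanish at $\pm k$. Multiplied by $w$ and extended by zero, they have derivatives of total variation $O_*(1)$, so their Riemann sums have error $O_*(\epsilon^2)$. Finally, Eq.~(\ref{eq:green}) gives $(\varphi,e_\pm)_w=\mp2w(k)d$. The term of order $N^{-1/2}$ thus cancels, and
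\begin{equation}\label{eq:norm}
\langle\Phi,\tilde\Phi\rangle=1+O_*(1/N).
\end{equation}

\section{Consequences for GoF testing and conclusion}

Inserting Eqs.~(\ref{eq:half}), (\ref{eq:wedge}) and (\ref{eq:norm}) into Eq.~(\ref{eq:glue}), and expanding $N^{-\gamma/N}$, we arrive at the main result. \emph{For every $a\ge0$ and $k_0>0$ there are constants $C,p$ such that, for all regular pairs with $k\ge k_0$ and $N\ge2$,}
\begin{equation}\label{eq:main}
\boxed{\ \Big|N^{\theta_0(k)}\,\PP[K_N\le k]-B(k)^2\Big(1-\gamma(k)\frac{\ln N}N\Big)\Big|\le\frac{C(2+k)^p}N\ }
\end{equation}
\emph{with $B$ given by Eq.~(\ref{eq:B}) and $\gamma>0$ by Eq.~(\ref{eq:gamma}).} The derivation assumed $N\ge C\kappa^p$. In the opposite case $N\lesssim1$, so the left side is $O_*(1)$ and the bound holds with larger constants.

\subsection*{Uniformity in the threshold}

For all sufficiently large $N$ we also have
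\begin{align}
\Big|\frac{1-B(k)^2N^{-\theta_0(k)}}{\PP[K_N>k]}-1\Big|&\le\frac{C(\ln N)^p}N&&\text{for $a=0$ and all }k>0,\label{eq:unif0}\\
\big|\PP[K_N\le k]-B(k)^2N^{-\theta_0(k)}\big|&\le\frac{C(\ln N)^p}N&&\text{for $a>0$, $k\ge k_0$ and $(k,N)$ regular.}\label{eq:unifa}
\end{align}

For $a=0$ and $k<1/2$ we have $r_0^N=k^2<l_1^\infty$, so both $\PP[K_N\le k]$ and $B$ vanish. For $a=0$ and $k\ge1/2$, a first jump before $l_1^\infty$ causes rejection, so
\begin{equation}\label{eq:first}
\PP[K_N>k]\ge1-(1+l_1^\infty/N)^{-N}\ge c/k^2 .
\end{equation}
Put $J=(\ln N)^2$. For $k\le J^2$, both claims follow from Eqs.~(\ref{eq:main}) and (\ref{eq:first}).

For $k>J^2$, apply Eq.~(\ref{eq:main}) at the auxiliary size $N_1=\lceil Nk^p\rceil$ with $p$ large. The pair $(k,N_1)$ is still regular, and $\ln N_1\le Ck$. Since $\theta\le C\e^{-k^2/4}$, we obtain $B^2N^{-\theta}=\PP[K_{N_1}\le k]+O(k^{-2}/N)$. It is thus enough to show that
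\begin{equation}\label{eq:twoN}
\big|\PP[K_N\le k]-\PP[K_{N_1}\le k]\big|\le CJ^4k^{-2}/N .
\end{equation}

Let $N'$ be either size, and put $t_1=J^2/k^2$. The martingale $\sqrt t\,Z_t$ is, for $t\le N'$, a sum of independent centered variables bounded by $1$, with total variance $t$. The maximal form of Bennett's inequality \cite{Bennett} gives
\[
\PP\Big[\sup_{s\le t}\sqrt s\,|Z_s|\ge y\Big]\le2(1+y/t)^{-y/2}.
\]
With $y=k\sqrt t/2$, this bounds the probability of a crossing in $[t/4,t]$. The bound decreases in $t$ and is at most $2k^{-J/4}$ at $t=t_1$. At most $Ck$ such intervals cover $[t_1,N']$, so a crossing there has probability at most $k^{-2}/N$. The same holds in the other half. If $a>0$, then $t_1<a$ for large $N$, and Eq.~(\ref{eq:twoN}) follows.

If $a=0$, the two edges $t\le t_1$ remain. We use Le Cam's bound, by which the binomial law with parameters $(m,q)$ is within $mq^2$ in total variation of the Poisson law of the same mean \cite{LeCam}. The intensity of the sample in the time $t$ is $(1+t/N')^{-2}$. The points in the two edges are therefore within $6t_1^2/N'$ of two independent unit Poisson processes. The lower wall is inactive, since $t_1<k^2$. By Eq.~(\ref{eq:W}), replacing the upper wall by its Poisson version costs at most $Ct_1J^2/N'$. Both probabilities in Eq.~(\ref{eq:twoN}) are thus within $CJ^4k^{-2}/N$ of the squared Poisson probability of $S_{t_1}$. This proves Eqs.~(\ref{eq:unif0}) and (\ref{eq:unifa}).

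The power of $N$ in these bounds cannot be improved. For fixed $k$ with $B(k)>0$, Eq.~(\ref{eq:main}) shows that the error is asymptotic to $B^2\gamma N^{-1-\theta}\ln N$, and $\theta_0(k)\to0$ as $k\to\infty$.

\subsection*{Comparison with the Gaussian and Gumbel laws}

The prefactors $\widetilde A$ and $B^2$ are different functions: the former is always positive, whereas Eq.~(\ref{eq:pos}) shows that the latter is not. They also differ at large thresholds. The Gaussian Poincar\'e inequality, applied to $\varphi$ extended by zero, gives $1-\widetilde A\le\theta$. At $k^2=8\ln\ln N$, the rejection probability predicted by Eq.~(\ref{eq:CB}) is therefore $O(1/\ln N)$. So is the one predicted by the Gumbel law $\exp(-2\e^{-y})$, where $y=k\sqrt{2\ell}-2\ell-\frac12\ln(\ell/\pi)$ and $\ell=\ln\ln N$.

The true rejection probability is much larger. For $a=0$ it is at least $c/\ln\ln N$, by Eq.~(\ref{eq:first}). For $a=1$ it is at least
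\[
\PP\big[n_1=\lceil k\rceil+1\big]=\e^{-(1+o(1))k\ln k}=(\ln N)^{-o(1)} .
\]
In both cases the uniform error of the two earlier laws decays more slowly than any power of $\ln N$.

To summarize, the exponent found in Ref.~\cite{CB} is that of the actual statistic, and changing the prefactor to $B(k)^2$ reduces the uniform error to $N^{-1+o(1)}$. When $a>0$, this excludes the short intervals of thresholds defined by Eq.~(\ref{eq:reg}). The amplitude does not depend on $N$ and can be tabulated once from Eq.~(\ref{eq:B}), but we have no closed form for it, and we have not optimized the power $p$. One-sided and studentized statistics are natural next cases for the method.

\end{document}
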